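# On the Consistency of Hinge-Type Losses for Multi-Label Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Zhou showed that the pairwise and the univariate hinge loss are both inconsistent w.r.t. partial ranking loss, although smooth univariate losses can be consistent. We study how far these two negative results extend. Consider a below-bounded surrogate loss for $q$ labels that has $K$ real outputs and is a sum of convex terms, each involving at most $k$ outputs. We prove lower bounds that hold, under any prediction rule, whenever such a loss has a linear regret bound, and in particular whenever it is piecewise linear and consistent. For label-symmetric losses and $q\ge 9$ the answer is exact: such a loss exists if and only if either $K\ge\binom q2$, or $K\ge q$ and $k\ge q-1$. Without symmetry, $k=1$ still requires $\binom q2$ outputs, and $k=2$ requires $\Omega(q^{1.41})$. For $k=3$ we construct a consistent hinge-type loss with at most $q\lceil\log_2q\rceil$ outputs. This is optimal up to a factor $O(\log\log q)$, because every fixed $k$ requires $\Omega(q\log q/\log\log q)$ outputs.

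**Keywords:** Multi-Label Learning, Surrogate Loss, Bayes Consistency, Ranking Loss, Hinge Loss, Lower Bound

## 1. Introduction

A document may have several topics, and an image may show several objects. A multi-label learner often handles such data by ranking the candidate labels, and it is charged for each irrelevant label placed above a relevant one. This charge is discontinuous, so algorithms minimize a convex surrogate instead. Support vector methods use sums of hinge functions (Elisseeff and Weston, 2002). Such piecewise-linear losses have a particular advantage: if they are consistent, their excess risk bounds the target excess risk linearly (Frongillo and Waggoner, 2021).

In the analysis of Gao and Zhou (2013), the hinge loss is an exception. The logistic, exponential and square losses are inconsistent w.r.t. partial ranking loss when applied to pairs of labels, and consistent when applied to single labels. The hinge loss fails in both forms (their Theorems 16 and 21), although one hinge per label is consistent for hamming loss. One could try to repair it with more linear pieces, terms that couple more scores, auxiliary outputs, or another prediction rule. Which of these repairs work, and at what cost? This paper addresses that question.

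### 1.1. Our Contributions

We measure a surrogate by its number $K$ of outputs and by its *order* $k$, the largest number of outputs in one convex term. The number of terms and the prediction rule are unrestricted. Our lower bounds apply to every below-bounded surrogate with a linear regret bound, for arbitrary positive penalties in the partial ranking loss. They therefore apply to every consistent hinge-type loss.

For label-symmetric losses with $q\ge9$, we determine all feasible pairs $(K,k)$. The inconsistency found by Gao and Zhou at $K=q$ and $k\le2$ persists for all $K<\binom q2$ and $k\le q-2$. Neither range can be enlarged by one.

For general losses, we show that three is the smallest order at which a near-linear number of outputs suffices. Orders one and two need $\binom q2$ and $\Omega(q^{1.41})$ outputs, respectively, and order $k$ needs $\Omega(q\log q/(k\log\log q))$. We give an order-three hinge-type loss with at most $q\lceil\log_2 q\rceil$ outputs and $O(q^2)$ hinges, whose ranking regret is at most twice its surrogate regret.

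### 1.2. Related Work

Dembczyński et al. (2012) proved square-root regret bounds for the univariate exponential and logistic losses, and Wu et al. (2021) studied reweighted univariate losses. Frongillo and Waggoner (2021) showed that a square-root rate is unavoidable for smooth, locally strongly convex surrogates. Smoothness alone is compatible with linear rates (Cao et al., 2025; Mohri and Zhong, 2026). Our bounds make no curvature assumption. The notion of order formalizes, for losses, the usual division of multi-label methods into first-order, second-order and high-order ones (Zhang and Zhou, 2014).

Every discrete loss has a consistent piecewise-linear surrogate (Finocchiaro et al., 2019). The number of outputs has been studied as calibration dimension and embedding dimension (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2020; Zhang, 2026). As in the first of these works, we start from a distribution under which all predictions tie. Dimension alone cannot give our bounds, since $q$ outputs suffice when the order is unrestricted.

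The closest geometric results concern the permutahedron. Goemans (2015) showed that its smallest extended formulations have $\Theta(q\log q)$ inequalities. Pashkovich (2014), following Yannakakis (1991), showed that symmetric ones need at least $\binom q2$, and we borrow the group-theoretic step of that proof. Those results count inequalities in a description of one polytope, whereas we allow any number of linear pieces and any consistent loss. Dey et al. (2014) showed that auxiliary variables can make a description much sparser. Our proofs follow chains of faces, which Saunderson (2020) used to limit conic lifts. The order-two argument is in the spirit of the random restrictions of Subbotovskaya (1961).

### 1.3. Organization

Section 2 fixes the setting, and Section 3 gives a necessary condition for linear regret bounds. Section 4 treats label-symmetric losses, and Section 5 treats general ones. The lemmas are proved in Section 6. Section 7 summarizes the results and the remaining gaps.

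## 2. Preliminaries

Let $q\ge4$, $[q]=\{1,\dots,q\}$ and $\mathcal Y=\{+1,-1\}^q$, and let $S_y=\{i:y_i=+1\}$. We write $x(S)=\sum_{i\in S}x_i$ and $t_+=\max(t,0)$. The unit vectors of $\mathbb R^q$ are $e_1,\dots,e_q$, and $\mathbf 1$ is their sum. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. Logarithms are to base two.

Fix penalties $a_y>0$. The partial ranking loss of a score vector $f\in\mathbb R^q$ is

$$L(f,y)=a_y\sum_{i\in S_y,\ j\notin S_y}c_{ij}(f),\qquad c_{ij}(f)=I[f_i<f_j]+\tfrac12I[f_i=f_j].$$

For a distribution $p$ on $\mathcal Y$, let $l(p,f)=\sum_yp_yL(f,y)$, $l^*(p)=\min_f l(p,f)$ and $\eta_i=\sum_{y:y_i=+1}p_ya_y$. We have $c_{ij}+c_{ji}=1$, and the coefficients of $c_{ij}$ and $c_{ji}$ in $l(p,f)$ differ by $\eta_i-\eta_j$. Sorting by $\eta$ is therefore optimal, and (see Dembczyński et al., 2012, Lemma 3.1)

$$l(p,f)-l^*(p)=\operatorname{reg}(\eta,f):=\sum_{i,j}(\eta_i-\eta_j)_+\,c_{ij}(f).\tag{1}$$

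**Definition 1.** *A surrogate with $K$ outputs is a below-bounded function $\Psi:\mathbb R^K\times\mathcal Y\to\mathbb R$. It has order $k$ if every $\Psi(\cdot,y)$ is a finite sum of real-valued convex functions, called terms, each depending on at most $k$ coordinates. It is of hinge type if, in addition, each term is a maximum of finitely many affine functions.*

Let $W(p,u)=\sum_yp_y\Psi(u,y)$ and $W^*(p)=\inf_uW(p,u)$. A *prediction rule* is any map $F:\mathbb R^K\to\mathbb R^q$.

**Definition 2.** *A surrogate is consistent if, for some prediction rule $F$ and every $p$,*

$$W^*(p)<\inf\{W(p,u): l(p,F(u))>l^*(p)\}.$$

*It has a linear regret bound if, for some $F$, some $C>0$, and all $p$ and $u$,*

$$l(p,F(u))-l^*(p)\le C\,\big(W(p,u)-W^*(p)\big).\tag{2}$$

The first notion is the multi-label consistency of Gao and Zhou (2013), with a free choice of prediction rule. Averaging Eqn. (2) over instances gives the usual linear bound between excess risks.

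A permutation $\sigma$ of $[q]$ acts on $\mathcal Y$ and $\mathbb R^q$ by moving coordinate $i$ to position $\sigma(i)$.

**Definition 3.** *A surrogate is label-symmetric if there is a homomorphism $\sigma\mapsto P_\sigma$ into the $K\times K$ signed permutation matrices such that $\Psi(P_\sigma u,\sigma y)/a_{\sigma y}=\Psi(u,y)/a_y$ for all $\sigma$, $u$ and $y$.*

Thus renaming the labels only renames the outputs, possibly changing their signs. For convex, below-bounded $\phi$, the pairwise and univariate losses

$$a_y\sum_{i\in S_y,\ j\notin S_y}\phi(u_i-u_j)\qquad\text{and}\qquad a_y\sum_{i=1}^q\phi(y_iu_i)\tag{3}$$

are label-symmetric, with $q$ outputs and orders two and one.

The following lemma is due to Frongillo and Waggoner (2021, Theorem 1). Section 6.1 repeats their argument in our setting.

**Lemma 4.** *A hinge-type surrogate is consistent if and only if it has a linear regret bound.*

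## 3. A Necessary Condition for Linear Regret Bounds

Let $M$ be a finite, possibly empty, list of vectors in $\mathbb R^q$, and let $(M,m)$ denote this list with $m$ appended. Labels $i$ and $j$ are *tied in $M$* if coordinates $i$ and $j$ are equal in every member of $M$. Let $E(M)$ be the space of vectors that are constant on each class of tied labels. If $M$ consists of $J$ vectors from $\{0,1\}^q$, then $\dim E(M)\le2^J$.

All our lower bounds come from the following theorem.

**Theorem 5.** *Suppose that a surrogate with $K$ outputs and order $k$ has a linear regret bound. Then there are a linear map $B:\mathbb R^q\to\mathbb R^K$ with $B\mathbf 1=0$, and subspaces $U(M)\subseteq\mathbb R^K$, such that for all $M$ and $m$:*

1. *$U(M)$ is spanned by $k$-sparse vectors;*
2. *$U(M,m)$ contains $U(M)$ and $Bm$;*
3. *if $Bm\in U(M)$, then $m\in E(M)$;*
4. *if the surrogate is label-symmetric, then $B\sigma m=P_\sigma Bm$ and $U(\sigma M)=P_\sigma U(M)$ for all $\sigma$.*

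By Property 3, the map $m\mapsto Bm+U(M)$ has rank at least $q-\dim E(M)$. Hence

$$\dim U(M)\le K-q+\dim E(M).\tag{4}$$

The proof uses only instances with exactly one relevant label. For functions $\Psi_1,\dots,\Psi_q$ on $\mathbb R^K$ and $m\in\mathbb R^q$, write $\Psi_m=\sum_im_i\Psi_i$ and $G=\sum_i\Psi_i$. Call the family *admissible* if each $\Psi_i$ is non-negative and is a finite sum of convex terms of at most $k$ coordinates, and if for some $F$ and $C>0$,

$$\operatorname{reg}(\eta,F(u))\le C\big(\Psi_\eta(u)-\inf\Psi_\eta\big)\quad\text{for all }\eta\in\mathbb R^q_{\ge0},\ u\in\mathbb R^K.\tag{5}$$

Call it *symmetric* if $\Psi_{\sigma(i)}(P_\sigma u)=\Psi_i(u)$ always holds. Let $N$ be the subspace of directions along which all the $\Psi_i$ are constant.

We need two lemmas, proved in Sections 6.2 and 6.3. The first removes any need to assume that minimizers exist, and the second collects two standard facts.

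**Lemma 6.** *If there is an admissible family on $\mathbb R^K$, then there is one for which the restriction of $G$ to $N^\perp$ has compact sublevel sets. If the first family is symmetric, the second can be taken symmetric, with the same $P_\sigma$.*

**Lemma 7.** *(a) Let $\varphi$ and $\chi$ be continuous on a nonempty compact set $X$, and let $X_0=\arg\min_X\varphi$. Then, as $t\downarrow0$,*

$$\min_X(\varphi+t\chi)=\min_X\varphi+t\min_{X_0}\chi+o(t).$$

*(b) Let $\psi:\mathbb R^K\to\mathbb R$ be convex and $u\in\mathbb R^K$. The vectors $w$ for which $t\mapsto\psi(u+tw)$ is affine near $t=0$ form a linear subspace.*

**Proof of Theorem 5:** Let $y^i$ be the label vector with $S_{y^i}=\{i\}$. Put $\Psi_i=\Psi(\cdot,y^i)/a_{y^i}$, plus a common constant that makes these functions non-negative. Applying Eqn. (2) to the distribution with $p_{y^i}$ proportional to $\eta_i/a_{y^i}$ gives Eqn. (5). So the family is admissible, and it is symmetric if $\Psi$ is. Replace it by the family of Lemma 6.

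Let $Q=\arg\min G$, a nonempty convex set. The sum of all the terms is constant on $Q$, so every term is affine on $Q$. Hence every $\Psi_m$ is affine on $Q$. Define

$$Q(\emptyset)=Q,\qquad Q(M,m)=\arg\min_{u\in Q(M)}\Psi_m(u).$$

By induction, each $Q(M)$ is the sum of $N$ and a nonempty compact convex subset of $N^\perp$. Let $V(M)$ be the span of $Q(M)-Q(M)$, and let $U(M)=V(M)^\perp$. Let $Bm$ be the unique vector in $V(\emptyset)$ with

$$\Psi_m(u)-\Psi_m(u')=\langle Bm,u-u'\rangle\quad\text{for all }u,u'\in Q.$$

Then $B$ is linear and $B\mathbf 1=0$. Moreover, $Bm\in U(M)$ exactly when $\Psi_m$ is constant on $Q(M)$. This gives Property 2. In the symmetric case, $P_\sigma$ is orthogonal, $\Psi_{\sigma m}(P_\sigma u)=\Psi_m(u)$ and $P_\sigma Q(M)=Q(\sigma M)$, which gives Property 4.

For Property 1, take $u$ in the relative interior of $Q(M)$. For each term $\psi$, let $V_\psi$ be the subspace of Lemma 7(b) at $u$. We claim that $V(M)=\bigcap_\psi V_\psi$. The inclusion $\subseteq$ holds because all terms are affine on $Q(M)$. Conversely, let $w$ lie in every $V_\psi$. Then all the $\Psi_m$ are affine on a short segment with midpoint $u$ and direction $w$. An affine function that is minimized at the midpoint of a segment is constant on it. Applying this first to $G$, and then to the members of $M$ in turn, places the segment in $Q(M)$. This proves the claim.

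Therefore $U(M)=\sum_\psi V_\psi^\perp$. Each $V_\psi$ contains the coordinate directions that $\psi$ ignores, so $V_\psi^\perp$ consists of $k$-sparse vectors. Property 1 follows.

For Property 3, let $\operatorname{reg}_M$ be the sum in Eqn. (1), restricted to pairs tied in $M$. We show by induction on the length of $M$ that

$$\operatorname{reg}_M(m,F(u))\le C\Big(\Psi_m(u)-\min_{Q(M)}\Psi_m\Big)\quad\text{for all }m\in\mathbb R^q,\ u\in Q(M).\tag{6}$$

For the empty list, apply Eqn. (5) with $\eta=\mathbf 1+tm$ and small $t>0$. Its left side is $t\operatorname{reg}(m,F(u))$. Since $G/2\le\Psi_\eta\le3G/2$, the infimum of $\Psi_\eta$ is attained in the compact set $\{u'\in N^\perp:G(u')\le3\min G\}$. By Lemma 7(a), the right side is $Ct(\Psi_m(u)-\min_Q\Psi_m)+o(t)$. Divide by $t$ and let $t\downarrow0$.

Now let $M'=(M,m')$ and $u\in Q(M')$, and apply Eqn. (6) for $M$ to the vector $m'+tm$. Discarding the pairs that are not tied in $M'$ shows that the left side is at least $t\operatorname{reg}_{M'}(m,F(u))$. By Lemma 7(a) on $Q(M)\cap N^\perp$, the right side is $Ct(\Psi_m(u)-\min_{Q(M')}\Psi_m)+o(t)$. This proves Eqn. (6) for $M'$.

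Finally, suppose that $Bm\in U(M)$. Then the right side of Eqn. (6) vanishes for both $m$ and $-m$. The two left sides add up to the sum of $|m_i-m_j|$ over the tied pairs $i<j$, whatever the value of $F(u)$. Hence $m\in E(M)$. □

## 4. Consistency of Label-Symmetric Losses

**Theorem 8.** *For $q\ge9$ and positive integers $K$ and $k$, the following are equivalent.*

1. *Some label-symmetric hinge-type surrogate with $K$ outputs and order $k$ is consistent.*
2. *Some label-symmetric surrogate with $K$ outputs and order $k$ has a linear regret bound.*
3. *Either $K\ge\binom q2$, or $K\ge q$ and $k\ge q-1$.*

For the constructions, let $g(r)=(q-1)+(q-2)+\dots+(q-r)$, with $g(0)=0$. The inequalities $x(S)\le g(|S|)$, with equality for $S=[q]$, describe the permutahedron (Rado, 1952). Building a surrogate from this polytope is a known idea (Blondel et al., 2020; see also Finocchiaro et al., 2019). The next lemma, proved in Section 6.4, lets us enforce the inequalities through a penalty of low order.

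**Lemma 9.** *Let $F:\mathbb R^K\to\mathbb R^q$ be affine and $\Omega:\mathbb R^K\to[0,\infty)$. Suppose that*

*(A) $F(u)(S)\le g(|S|)+\Omega(u)$ for all $u$ and all $S\subseteq[q]$;*

*(B) every permutation of $(0,1,\dots,q-1)$ equals $F(u)$ for some $u$ with $\Omega(u)=0$.*

*Then the surrogate*

$$\Psi(u,y)=a_y\big(g(|S_y|)-F(u)(S_y)+\Omega(u)\big)\tag{7}$$

*satisfies $L(F(u),y)\le2\Psi(u,y)$, and it satisfies Eqn. (2) with $C=2$.*

The affine part of Eqn. (7) is a sum of univariate terms, so the order is determined by $\Omega$.

**Proof of Theorem 8:** (1 ⇒ 2) This is Lemma 4.

(2 ⇒ 3) Assume that $K<\binom q2$. For $q\ge9$, a subgroup of the alternating group $A_q$ of index less than $\binom q2$ is either $A_q$ or the stabilizer of one label (Dixon and Mortimer, 1996, Theorem 5.2A). This applies to the stabilizer in $A_q$ of each coordinate axis of $\mathbb R^K$. Neither $A_q$ nor $A_{q-1}$ has a subgroup of index two, so the stabilizer of an axis fixes it pointwise. After reordering the coordinates and changing some signs, we may therefore write vectors of $\mathbb R^K$ as

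$$z=(z_0;z_1,\dots,z_q),\qquad z_0\in\mathbb R^{K-nq},\quad z_1,\dots,z_q\in\mathbb R^n,$$

where, for even $\sigma$, the map $P_\sigma$ fixes $z_0$ and moves $z_i$ to position $\sigma(i)$. For $x\in\mathbb R^n$, let $[x]_{ij}$ be the vector with $x$ in position $i$, $-x$ in position $j$, and zeros elsewhere.

Take $B$ and $U=U((e_1))$ from Theorem 5. By Property 4, $Be_1=(\gamma_0;\beta,\gamma,\dots,\gamma)$ for some $\gamma_0,\beta,\gamma$, and $Be_i$ is the same vector with $\beta$ moved to position $i$. From $B\mathbf 1=0$ we get $\beta=-(q-1)\gamma$, so that $B(e_2-e_3)=-q[\gamma]_{23}$. Labels 2 and 3 are tied in $(e_1)$, and so Property 3 gives

$$[\gamma]_{23}\notin U.\tag{8}$$

In particular $n\ge1$ and $K\ge q$.

For any permutation $\tau$ of $\{2,\dots,q\}$, let $T_\tau$ permute these positions accordingly. Property 4 shows that $U$ is invariant under $T_\tau$ for even $\tau$. For three disjoint transpositions $s,t,t'$,

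$$2T_s=\mathrm{Id}+T_{st}+T_{st'}-T_{tt'}.$$

Since $q-1\ge6$, the space $U$ is thus invariant under every $T_\tau$.

Suppose that $k\le q-2$, and let $z\in U$ be $k$-sparse. Then $z_j=0$ for some $j\ge2$. If $j=2$, then $[z_2]_{23}=0\in U$. Otherwise $[z_2]_{2j}=z-T_{(2\,j)}z\in U$, and permuting positions again gives $[z_2]_{23}\in U$. By Property 1 and linearity, $[z_2]_{23}\in U$ for every $z\in U$. Property 2 allows the choice $z=Be_1$, which contradicts Eqn. (8). Hence $k\ge q-1$.

(3 ⇒ 1) Unused outputs can be added freely, so two constructions suffice.

The first has $K=\binom q2$ and $k=1$. It is ranking by pairwise comparison (Hüllermeier et al., 2008), with one output $u_{ij}=-u_{ji}$ for each pair of labels:

$$\Psi(u,y)=a_y\sum_{i\in S_y,\ j\notin S_y}(1-u_{ij})_+,\qquad F_i(u)=|\{j\ne i:u_{ij}>0\}|.$$

This loss is label-symmetric, and $W(p,\cdot)$ separates over pairs. If $\eta_i>\eta_j$ and $u_{ij}\le0$, that pair contributes at least $\eta_i-\eta_j$ to $W(p,u)-W^*(p)$. So when this excess is small enough, $\eta_i>\eta_j$ implies $u_{ij}>0$. If $n_i$ labels have $\eta$-value below $\eta_i$, then $F_i(u)\ge n_i$, while each of those labels has score at most $n_i-1$. Thus $F(u)$ is optimal, and the loss is consistent.

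The second has $K=q$ and $k=q-1$. Let $h(r)=r(q-r)/2=g(r)-r(q-1)/2$, and use Eqn. (7) with

$$F_i(u)=u_i-\frac{u([q])}q+\frac{q-1}2,\qquad\Omega(u)=\sum_{\emptyset\ne S\subsetneq[q]}\big(|u(S)|-h(|S|)\big)_+.$$

This is a label-symmetric hinge-type loss of order $q-1$. For $0<r=|S|<q$, we have $h(r)=h(q-r)$ and hence

$$u(S)-\frac rq\,u([q])=\Big(1-\frac rq\Big)u(S)-\frac rq\,u([q]\setminus S)\le h(r)+\Omega(u).$$

This gives (A), the cases $r=0$ and $r=q$ being immediate. For a permutation $\rho$ of $(0,\dots,q-1)$, the point $u=\rho-\frac{q-1}2\mathbf 1$ satisfies $u(S)\le h(|S|)$ and $-u(S)=u([q]\setminus S)\le h(|S|)$. This gives (B). Lemmas 9 and 4 complete the proof. □

**Corollary 10.** *Let $q\ge9$, and let $\phi$ be convex and below-bounded. No non-negative combination of the two losses in Eqn. (3) has a linear regret bound. If $\phi$ is a maximum of finitely many affine functions, none is consistent, under any prediction rule.*

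Adding the score of a calibration label (Fürnkranz et al., 2008) does not help, since it gives only $K=q+1$.

## 5. Consistency without Label Symmetry

### 5.1. A Consistent Loss of Order Three

Arranging the labels in a fixed tree avoids the alternative in Theorem 8.

**Theorem 11.** *For every $k\ge3$, there is a hinge-type surrogate of order $k$ with*

$$K\le q\left\lceil\frac{\log q}{\log(k-1)}\right\rceil$$

*that satisfies Eqn. (2) with $C=2$. Its prediction rule uses $q$ of the outputs as the label scores. For $k=3$, it consists of an affine function and $\binom q2+K$ hinges.*

**Proof:** Take a rooted tree with leaf set $[q]$ and depth at most $\lceil\log q/\log(k-1)\rceil$, in which each internal node has between $2$ and $k-1$ children. Let $n_v$ be the number of leaves in the subtree of $v$. Give each non-root node $v$ the outputs $u_{v,1},\dots,u_{v,n_v}$. Each level then has at most $q$ outputs. Set the constants $u_{v,0}=0$ and $u_{\mathrm{root},r}=g(r)$. Use Eqn. (7) with $F_i(u)=u_{i,1}$ and

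$$\Omega(u)=\sum_{v\text{ internal}}\ \sum_{(r_w)}\Big(\sum_{w}u_{w,r_w}-u_{v,\sum_wr_w}\Big)_+.$$

Here $w$ runs over the children of $v$, and $(r_w)$ over all integer choices $0\le r_w\le n_w$. Each hinge involves at most $k$ outputs.

Given $S\subseteq[q]$, let $r_w$ be the number of members of $S$ in the subtree of $w$. This selects one hinge at each internal node. The arguments of the selected hinges telescope to $F(u)(S)-g(|S|)$, which proves (A).

Given a permutation $\rho$ of $(0,\dots,q-1)$, let $u_{v,r}$ be the sum of the $r$ largest values $\rho_i$ in the subtree of $v$. This agrees with the constants at the root and makes every hinge vanish, which proves (B). Lemma 9 now applies.

For $k=3$, a node with children $w,w'$ has $n_wn_{w'}+n_w+n_{w'}$ hinges, apart from the identically zero one. These numbers add up to $\binom q2+K$. □

### 5.2. A Lower Bound for Every Order

We next show that breaking ties by a suitable binary vector always uses up many dimensions, and that this can be repeated about $\log q$ times.

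**Theorem 12.** *If a surrogate with $K$ outputs and order $k$ has a linear regret bound, then for every integer $J\ge1$ with $2^J\le q/2$,*

$$k\,(K-q+2^J)\,\log\frac{12K}q\ \ge\ \frac{Jq}2.$$

**Proof:** Eqn. (4) for the empty list gives $K\ge q-1$, so $\theta=q/(12K)$ is less than one. Let $M$ be a list of fewer than $J$ binary vectors. Then $\dim E(M)\le q/4$. Put

$$d=\max_{m\in\{0,1\}^q}\big(\dim U(M,m)-\dim U(M)\big).$$

For each binary $m$, Properties 1 and 2 of Theorem 5 show that $U(M,m)$ is spanned by $U(M)$ and at most $d$ vectors that are $k$-sparse. Therefore

$$Bm\in U(M)+\mathbb R^T\tag{9}$$

for some $T\subseteq[K]$ with $|T|\le kd$, where $\mathbb R^T$ denotes the vectors supported on $T$.

Fix $T$. By Property 3, the real vectors $m$ that satisfy Eqn. (9) form a subspace of dimension at most $|T|+q/4$. A subspace of dimension $n$ contains at most $2^n$ binary vectors, because some $n$ coordinates determine its members. Counting all binary vectors gives

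$$2^q\le2^{q/4}\sum_{|T|\le kd}2^{|T|}\le2^{q/4}\,\theta^{-kd}\sum_{T\subseteq[K]}(2\theta)^{|T|}=2^{q/4}\,\theta^{-kd}(1+2\theta)^K.$$

Since $(1+2\theta)^K\le e^{q/6}\le2^{q/4}$, we obtain $d\ge q/(2k\log(1/\theta))$.

Start from the empty list and append a maximizing vector $J$ times. The resulting list satisfies

$$\frac{Jq}{2k\log(1/\theta)}\le\dim U(M)\le K-q+2^J,$$

where the last step is Eqn. (4). □

**Corollary 13.** *Every surrogate of order $k$ with a linear regret bound, and in particular every consistent hinge-type surrogate of order $k$, satisfies*

$$K\ge\frac{q(\log q-2)}{2k\log(12\log q)}.$$

*If it has $K\le q+1$ outputs, then $k\ge q/24$.*

**Proof:** The first claim is immediate if $K>q\log q$. Otherwise, take $J=\lfloor\log q\rfloor-1$ in Theorem 12. For the second claim, take $J=1$ and use $K-q+2\le3$ and $\log(12K/q)\le4$. □

### 5.3. Orders One and Two

**Theorem 14.** *Suppose that a surrogate with $K$ outputs has a linear regret bound. If it has order one, then $K\ge\binom q2$. If it has order two, then $K\ge(q/2)^{\log(8/3)}$, where $\log(8/3)>1.41$.*

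**Proof:** Consider order one. By Property 1, every $U(M)$ is a coordinate subspace. Fix $i\ne j$, and let $M$ be a basis of the hyperplane $H=\{m:m_i=m_j\}$. Properties 2 and 3 give $BH\subseteq U(M)$ and $B(e_i-e_j)\notin U(M)$. Hence some nonzero row of $B$ vanishes on $H$, and this row is a multiple of $e_i-e_j$. Different pairs require different rows, so $K\ge\binom q2$.

For order two, we first observe that the solution space of a homogeneous linear system with at most two variables per equation has a basis with disjoint supports. Indeed, join two variables when both have nonzero coefficients in one equation. The system splits over the connected components, and within a component any one variable determines the others.

In particular, $V(M)=U(M)^\perp$ has such a basis $w_1,\dots,w_n$. Call a basis vector $w$ *live* if $B^\top w\ne0$, and *hit by $m$* if $\langle Bm,w\rangle\ne0$. A uniformly random $m\in\{0,1\}^q$ hits each live vector with probability at least $1/2$. So, if $\lambda$ vectors are live, some binary $m$ hits $\mu\ge\lambda/2$ of them.

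The space $V(M,m)$ lies in $V(M)$, and each of its 2-sparse equations meets the supports of at most two of the $w_l$. Apply the observation in the coordinates given by $w_1,\dots,w_n$. It yields a basis of $V(M,m)$ whose members are combinations, with nonzero coefficients, of disjoint groups of the $w_l$. This basis again has disjoint supports.

Every new basis vector is orthogonal to $Bm$, by Property 2. Its group therefore cannot contain exactly one hit vector. The group of a live new vector thus contains either a live vector that was not hit, or at least two hit vectors. The number of live new vectors is consequently at most

$$(\lambda-\mu)+\mu/2\le3\lambda/4.$$

After $J$ such steps from the empty list, at most $(3/4)^JK$ vectors are live. Their images under $B^\top$ span the orthogonal complement of $\{m:Bm\in U(M)\}$, which has dimension at least $q-2^J$ by Property 3. Hence

$$K\ge(4/3)^J(q-2^J).$$

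Choose $J$ with $x=2^J/q\in(1/4,1/2]$, and let $\alpha=\log(4/3)$. The right side equals $x^\alpha(1-x)q^{1+\alpha}$. The function $x^\alpha(1-x)$ is log-concave, with values $27/64$ and $3/8$ at the ends of the interval. Thus $K\ge\frac38q^{1+\alpha}=(q/2)^{\log(8/3)}$. □

## 6. Proofs of Lemmas

### 6.1. Proof of Lemma 4

For fixed $p$, the function $l(p,\cdot)$ takes finitely many values. So Eqn. (2) implies consistency, and consistency implies Eqn. (2) at each fixed $p$ with some constant $C_p$.

Cut $\mathbb R^K$ into finitely many polyhedra, each inside an orthant, on which all the $\Psi(\cdot,y)$ are affine. Since $W(p,\cdot)$ is below-bounded, it attains its minimum at one of their finitely many vertices. Thus $W^*$, like $l^*$, is a minimum of finitely many linear functions. The probability simplex is therefore a finite union of polytopes on which both are linear. For fixed $u$, both sides of Eqn. (2) are linear in $p$ on each of these polytopes. The largest $C_p$ over their vertices then works for all $p$. □

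### 6.2. Proof of Lemma 6

We pass to limits along rays, a device developed systematically by Dudík et al. (2022), and check that it preserves the order. Among the admissible families, or the symmetric ones in the symmetric case, choose one with $\dim N$ as large as possible.

Let $D$ be the set of $d\in N^\perp$ along which every $\Psi_i$ is non-increasing from every starting point. It is a convex cone with $D\cap(-D)=\{0\}$. Suppose that a sublevel set of $G$ in $N^\perp$ is unbounded. It then contains a ray, on which every $\Psi_i$ is bounded. The direction $d\ne0$ of this ray lies in $D$ (Rockafellar, 1970, Theorem 8.6). In the symmetric case $D$ is invariant, and we replace $d$ by $\sum_\sigma P_\sigma d$. This vector is fixed by every $P_\sigma$, and it is nonzero because $D\cap(-D)=\{0\}$.

For each term $\psi$, the slope

$$\gamma_\psi=\lim_{t\to\infty}\psi(u+td)/t\in(-\infty,+\infty]$$

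is independent of $u$, and $\psi(u+td)-\psi(u)\le t\gamma_\psi$ for all $u$ and $t>0$ (Rockafellar, 1970, Theorem 8.5). The slopes of the terms of $\Psi_i$ add up to zero, so all are finite. The functions $\psi(u+td)-t\gamma_\psi$ are non-increasing in $t$, and their sum over the terms of $\Psi_i$ is $\Psi_i(u+td)\ge0$. Each of them therefore has a finite limit as $t\to\infty$. This limit is convex in $u$ and depends only on the coordinates used by $\psi$.

It follows that $\Psi_i'(u)=\lim_{t\to\infty}\Psi_i(u+td)$ is a sum of convex terms of at most $k$ coordinates. We have $0\le\Psi_i'\le\Psi_i$, and $\inf\Psi'_\eta=\inf\Psi_\eta$ for $\eta\ge0$. Symmetry is preserved.

For each $u$, some weak order of the labels is induced by infinitely many of the vectors $F(u+nd)$, $n=1,2,\dots$. Let $F'(u)$ be one of these vectors. Taking limits in Eqn. (5) along this subsequence shows that the new family is admissible with the rule $F'$. It is constant along $N+\mathbb Rd$, which contradicts the choice of $N$. □

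### 6.3. Proof of Lemma 7

(a) The upper bound follows by restricting to $X_0$. If $x_t$ minimizes $\varphi+t\chi$, the minimum is at least $\min_X\varphi+t\chi(x_t)$. Every limit point of $x_t$ as $t\downarrow0$ lies in $X_0$, so $\liminf\chi(x_t)\ge\min_{X_0}\chi$.

(b) Let $z$ be a subgradient of $\psi$ at $u$. Let $Z$ be the zero set of the non-negative convex function $w\mapsto\psi(u+w)-\psi(u)-\langle z,w\rangle$. A vector $w$ has the stated property exactly when $\pm\epsilon w\in Z$ for some $\epsilon>0$. These vectors form the cone generated by the symmetric convex set $Z\cap(-Z)$, which is a subspace. □

### 6.4. Proof of Lemma 9

The factor two is analogous to the one obtained in scheduling by sorting the solution of a linear relaxation (Hall et al., 1997). We need it for regrets.

Let $\rho_i(f)=\sum_{j\ne i}c_{ji}(f)$ be the number of labels below $i$, with ties counted as one half. Counting pairs gives

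$$L(f,y)=a_y\big(g(|S_y|)-\rho(f)(S_y)\big).\tag{10}$$

Write $f=F(u)$ and $\omega=\Omega(u)$. We first prove that

$$g(|S|)-\rho(f)(S)\le2\big(g(|S|)-f(S)+\omega\big)\quad\text{for all }S\subseteq[q].\tag{11}$$

The vector $\rho(f)$ is the average of the rank vectors obtained by breaking the ties of $f$ in all possible ways. We may therefore assume that $f_1\ge\dots\ge f_q$ and replace $\rho(f)$ by $\rho=(q-1,\dots,0)$. Consider the polytope

$$X=\{x:\ x_1\ge\dots\ge x_q,\ \ x([r])\le g(r)\text{ for }1\le r<q,\ \ x([q])=g(q)\}.$$

Choose $\tau$ with $\sum_i(f_i-\tau)_+=\omega$, and put $f_i'=\min(f_i,\tau)$. The prefix sums of $f'$ are linear in $r$ up to some index, and equal $f([r])-\omega$ from that index on. By (A) and the concavity of $g$, they are at most $g(r)$. Next choose $\tau'$ so that the vector $x$ with $x_i=\max(f_i',\tau')$ has sum $g(q)$. Its prefix sums agree with those of $f'$ up to some index and are linear from there to $q$, so they too are at most $g(r)$. Thus $x\in X$, and $x(S)\ge f(S)-\omega$ for every $S$.

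For Eqn. (11), it now suffices to prove $2x(S)-\rho(S)\le g(|S|)$ on $X$, and hence at its vertices. If $x([r])=g(r)$ for some $1\le r<q$, then $x_r\ge q-r$ and $x_{r+1}\le q-r-1$. So the equalities $x([r])=g(r)$ and $x_r=x_{r+1}$ cannot both hold. A vertex has at least $q-1$ tight inequalities, so it satisfies exactly one of the two for each $r<q$. It follows that $[q]$ splits into intervals, on each of which $x$ is constant and equal to the mean of $\rho$. The vector $2x-\rho$ is then $\rho$ reversed within each interval. It is a permutation of $(0,\dots,q-1)$, so its sum over $S$ is at most $g(|S|)$.

Eqns. (10) and (11) give $L(F(u),y)\le2\Psi(u,y)$. For the regret bound, fix $p$ and now number the labels so that $\eta_1\ge\dots\ge\eta_q\ge\eta_{q+1}:=0$. Put $\lambda_r=\eta_r-\eta_{r+1}$ and $\Delta=\sum_yp_ya_y$, so that $\sum_r\lambda_r=\eta_1\le\Delta$. The vector $\rho^*=(q-1,\dots,0)$ is optimal for $p$, and (B) provides $u^*$ with $F(u^*)=\rho^*$ and $\Omega(u^*)=0$. Then

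$$\begin{aligned}
l(p,f)-l^*(p)&=\sum_{r=1}^q\lambda_r\big(g(r)-\rho(f)([r])\big)\le2\sum_{r=1}^q\lambda_r\big(g(r)-f([r])+\omega\big)\\
&\le2\big(\langle\eta,\rho^*-f\rangle+\Delta\omega\big)=2\big(W(p,u)-W(p,u^*)\big)\le2\big(W(p,u)-W^*(p)\big).\qquad\square
\end{aligned}$$

## 7. Conclusion and Future Work

The two inconsistency results of Gao and Zhou (2013) for the hinge loss belong to a general trade-off between the order of a surrogate and its number of outputs. Table 1 collects the bounds.

**Table 1:** The least number of outputs of a consistent hinge-type surrogate for partial ranking loss. The same bounds hold for surrogates with a linear regret bound.

| surrogates | order | lower bound | upper bound |
|---|---|---|---|
| label-symmetric, $q\ge9$ | $k\le q-2$ | $\binom q2$ | $\binom q2$ |
| label-symmetric, $q\ge9$ | $k\ge q-1$ | $q$ | $q$ |
| general | $k=1$ | $\binom q2$ | $\binom q2$ |
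| general | $k=2$ | $(q/2)^{1.41}$ | $\binom q2$ |
| general | $k\ge3$ | $\dfrac{q(\log q-2)}{2k\log(12\log q)}$ | $q\left\lceil\dfrac{\log q}{\log(k-1)}\right\rceil$ |

Three gaps remain without symmetry: the exponent at order two, the factor $\log\log q$ at fixed order $k\ge3$, and the dependence on $k$ when it grows with $q$. Our lower bounds concern exact consistency and linear rates. They do not measure the bias of an inconsistent hinge-type loss, and they leave open which rates between square-root and linear are possible with bounded order and $O(q)$ outputs.
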